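# One Wide Layer Does Not Remove Client Drift: A Sharp Threshold for FedAvg on Overparameterized Multi-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with one wide layer followed by narrow layers can interpolate its training data, and its loss satisfies a Polyak–Łojasiewicz (PL) inequality. With very small steps, FedAvg is known to train such a network however the data are split. We determine how much local work this guarantee tolerates. Let $\kappa$ be the condition number of the wide layer's features, and let $\tau$ be the normalized step size times the number $r\ge2$ of local steps. If $\tau\le c\kappa^{-1/4}$, FedAvg converges linearly for every split. If $\tau\ge C\kappa^{-1/4}$, there is a data set on which it keeps a constant training loss for $n_1^{1/3}$ rounds, for every large width $n_1$. At infinite width it never converges. Consequently, the worst-case round complexity is $\Theta(\kappa^{5/4}\log(1/\epsilon))$ for every $r\ge2$, against $\Theta(\kappa\log(1/\epsilon))$ without local steps. The obstruction is a stable rotating wave of residuals, driven by client drift.

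## 1 Introduction

In Federated Learning (FL), clients train a shared model and keep their data to themselves. The standard method, FedAvg (McMahan et al., 2017), averages the results of several local gradient steps. When the clients hold different data, these steps drift apart. Song et al. (2023) proposed that a suitable model can solve this problem with no change to the algorithm. They proved that FedAvg fits heterogeneous data with a pyramidal network whose first layer has width $N$, the number of samples.

The step size in their proof decays exponentially in the number of local steps, so a round is essentially one gradient step. This leaves the main question open: *does the wide layer still protect FedAvg when the clients do substantial local work?* We show that it does not, and we locate the boundary up to constant factors. Our contributions are as follows.

- We prove linear convergence under arbitrary heterogeneity when $\tau\le c\kappa^{-1/4}$ (Theorem 1).
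- We prove that FedAvg can stall when $\tau\ge C\kappa^{-1/4}$ (Theorem 2). This holds for every $r\ge2$ and every depth $L\ge3$, with a smoothed leaky ReLU, full participation, exact gradients and all layers trained. The features keep full rank throughout. Turning off the local steps restores linear convergence.
- We deduce the worst-case round complexity (Corollary 1). Any use of local steps costs a factor $\kappa^{1/4}$.

**Related Work: Federated Learning.** Without a common minimizer, local steps bias the limit of FedAvg (Li et al., 2020). With a common minimizer and convex losses, FedAvg converges for any number of local steps (Qin et al., 2022), although they give no worst-case speedup (Patel et al., 2024). Maralappanavar et al. (2025) prove linear convergence under interpolation and PL conditions.

The closest negative result is due to Charles and Rush (2022). They observed that the FedAvg update need not be a gradient field, and obtained closed orbits from truncated quadratics. They left open whether such orbits occur for convex or PL losses. We build on their observation and find persistent rotation for PL losses that share a zero and come from a neural network. The modified loss in our upper bound comes from the expansion of Nichol et al. (2018); see also Charles and Konečný (2021).

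**Overparameterized Neural Networks.** Nguyen and Mondelli (2020) proved convergence of centralized gradient descent on pyramidal networks. Huang et al. (2021) and Deng and Mahdavi (2021) analyze FedAvg when all hidden layers are wide, so that the network is nearly linear in its parameters. The narrow layers of a pyramid stay nonlinear as $n_1\to\infty$, and our lower bound exploits this.

## 2 Problem Setup

Client $k\in[K]$ holds $N_k$ samples, and $N=\sum_kN_k$. The inputs and labels are the rows of $X\in\mathbb R^{N\times d_{\rm in}}$ and $Y\in\mathbb R^{N\times n_L}$. For parameters $\theta=(W_1,\dots,W_L)$, put
$$F_1=\sigma(XW_1),\qquad Z=F_1W_2,\qquad h(z)=\sigma(\cdots\sigma(\sigma(z)W_3)\cdots)W_L .$$
The prediction on sample $i$ is $h(z_i)$, where $z_i$ is row $i$ of $Z$. We call $h$ the *head*. The losses and the error are
$$\Phi_k=\frac1{2N_k}\sum_{i\in\text{client }k}|h(z_i)-y_i|^2,\qquad \Phi=\sum_k\frac{N_k}N\Phi_k,\qquad \mathrm{Err}=\sqrt{2N\Phi}.$$

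The entries of $W_1^0$ and $W_2^0$ are independent, with laws $\mathcal N(0,1/d_{\rm in})$ and $\mathcal N(0,\nu/n_1)$ for some $\nu\in[0,1]$. The value $\nu=1$ is LeCun's choice, while Song et al. take $\nu$ small. The matrices $W_3^0,\dots,W_L^0$ are fixed and have full column rank.

**Definition 1** (condition number). Let $G=\mathbb E[\sigma(Xw)\sigma(Xw)^\top]$ with $w\sim\mathcal N(0,I/d_{\rm in})$, and let $G_{[k]}$ be the diagonal block of client $k$. Set
$$\Lambda=\max_k\lambda_{\max}(G_{[k]})/N_k,\qquad \kappa=N\Lambda/\lambda_{\min}(G).$$

Up to constants, $\kappa$ is the local smoothness constant divided by the global PL constant.

**Definition 2** (regular start). A sequence of starting points indexed by $n_1$ is *regular* if $F_1F_1^\top/n_1\to G$, $W_l\to W_l^0$ for $l\ge3$, and $\|W_2\|_F$ and $\|Z\|_F$ are bounded.

The random initialization has these properties in probability, and any fixed number of training steps preserves them.

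## 3 The FedAvg Algorithm

The curvature in $W_2$ has order $n_1\Lambda$, so we write the step size as $\eta/n_1$.

> **Algorithm 1** (FedAvg). In round $t=0,1,\dots$:
> 1. Each client sets $\theta_k=\theta^t$.
> 2. It repeats $\theta_k\leftarrow\theta_k-(\eta/n_1)\nabla\Phi_k(\theta_k)$ a total of $r$ times.
> 3. The server sets $\theta^{t+1}=\sum_k(N_k/N)\theta_k$.

We measure local work by $\tau=\eta r\Lambda$, and write $\bar\tau=\min\{1,\tau\}$.

In our lower bound each client has one sample, so the stochastic and full-batch versions coincide. Normalize $\Lambda=\max_iG_{ii}=1$, and let $\ell(z)=\frac12(h(z)-y)^2$ with the head at its initial value. As $n_1\to\infty$, a round becomes
$$Z\leftarrow Z+\frac{\bar\tau}N\,G\,P(Z). \tag{1}$$
Here $P$ acts row by row. For a sample with label $y$ and diagonal Gram entry $b$,
$$P(z)=-\frac\eta{\bar\tau}\sum_{i=0}^{r-1}\nabla\ell(z^i),\qquad z^0=z,\qquad z^{i+1}=z^i-\eta b\nabla\ell(z^i). \tag{2}$$
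Appendix A.4 justifies this limit.

## 4 Convergence Analysis

**Assumption 1.** We have $L\ge3$, the widths $n_2\ge\dots\ge n_L$ are fixed, and $G\succ0$.

**Assumption 2.** The activation is $C^3$, with $\sigma(0)=0$, $\sigma'\in[\gamma,1]$ for some $\gamma\in(0,1)$, and bounded $\sigma'',\sigma'''$.

The lower bound uses the following subclass.

**Assumption 3.** We have $n_2\ge2$ and $n_L=1$. The slope $\sigma'$ equals $\gamma$ near $-\infty$ and $1$ near $+\infty$, and $\sigma''$ is a nonzero constant on some open interval $\mathcal I$. For $l\ge3$, $W_l^0=\binom{\zeta I}{0}$, except that entry $(2,1)$ of $W_3^0$ is $-a$. The numbers $\zeta,a>0$ are arbitrary.

**Remark 1.** An example is the quadratically smoothed leaky ReLU with its two junctions mollified. The head differs from the explicit initialization of Song et al. in one arbitrarily small entry.

The analysis has four steps.

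**[Step 1]** For small $\tau$, FedAvg decreases a modified loss (Theorem 1).

**[Step 2]** For every $r\ge2$, the field $P$ has a nonzero curl of order $\bar\tau^2$ (Lemma 1).

**[Step 3]** This curl drives a stable rotating pattern of residuals (Lemmas 2 and 3, Proposition 1). Only the weak directions of $G$ could fit the pattern, and it moves too fast for them.

**[Step 4]** Additional clients steer the initialization into this pattern (Lemma 4).

We start with Step 1.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $R_0>0$. There is $c>0$, depending only on $\sigma$, the initial head and $R_0$, with the following property. Suppose that $\tau\le c\kappa^{-1/4}$, or that $r=1$ and $\tau\le c$. Then from any regular start with $\mathrm{Err}\le R_0$, and for all large $n_1$,*
$$\Phi(\theta^t)\le2(1-c\tau/\kappa)^t\,\Phi(\theta^0)\qquad\text{for all }t\ge0 .$$

For Steps 2–4, impose Assumption 3. The head then depends on only two coordinates, which we write as $z=(u,v)$:
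$$h(z)=\varsigma\big(\zeta\sigma(u)-a\sigma(v)\big).$$
Here $\varsigma$ is the $(L-3)$-fold composition of $\zeta\sigma$.

Fix a large label $y$. The level set $\{h=y\}$ contains two parabolic arcs. On $\Gamma_1$ we have $v\in\mathcal I$, and $u$ is quadratic in $v$. On $\Gamma_2$ the roles of $u$ and $v$ are exchanged. We take both arcs compact. Near them $h$ is a quadratic polynomial, and
$$e=h-y,\qquad g=|\nabla h|^2$$
are local coordinates.

From now on $r\ge2$, $\eta\le\eta_0$ for a small constant $\eta_0$, and $b\in[1/102,1]$. Unless stated otherwise, constants depend only on $\sigma$ and the head.

**Lemma 1.** *The field $P$ is uniformly Lipschitz on each bounded set. It extends to a uniformly bounded holomorphic map on a fixed complex neighborhood of the arcs. There, with $\varpi=P\cdot\mathrm dz$,*
$$P=-m\,e\,\nabla h+O(e^2),\qquad \mathrm d\varpi=-\bar\tau^2\big(\mu e+O(e^2)\big)\,\mathrm de\wedge\mathrm dg. \tag{3}$$
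*The coefficients $m$ and $\mu$ are uniformly Lipschitz functions of $(b,g)$, bounded between positive constants for real arguments.*

For Step 3, fix $J=25$. A *loop* is a map from the circle into the interior of $\Gamma_1$ or $\Gamma_2$ whose parameter ($v$ or $u$, respectively) is a nonconstant trigonometric polynomial of degree at most $J$.

For a family $z=(z_j)_{j\le M}$ of closed curves, with Fourier coefficients $\hat z_l\in\mathbb C^{M\times2}$, let $E(z)$ be the space of real families of the form
$$\xi_j(\varphi)=c_j+\sum_{0<|l|\le2J}S_l\,\hat z_{l,j}\,e^{il\varphi},\qquad S_l\in\mathbb C^{2\times2}.$$
The matrices $S_l$ are shared by all $j$. We write $\partial=\partial_\varphi$ and use the inner product $\langle\xi,\xi'\rangle=\sum_j\operatorname{avg}_\varphi(\xi_j\cdot\xi_j')$, with norm $|\xi|$.

**Lemma 2** (rigidity). *There is a finite family of loops such that every finite family $z$ of loops containing it has two properties.*

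1. *The matrix $\hat z_l$ has rank two for $0<|l|\le2J$.*
2. *Let $\xi=w+\delta e^{ik\varphi}$, where $w\in E(z)\otimes\mathbb C$, $\delta\in\mathbb C^{M\times2}$ and $k\ne0$. If $\nabla h(z_j)\cdot\xi_j\equiv0$ for all $j$, then $\xi\in\mathbb C\,\partial z$.*

Add to this family two copies, indexed by $j=\pm$, of the loop on $\Gamma_1$ with $v=v_0+a_0\cos2\varphi$. Here $a_0\ne0$ is a small constant. Call the resulting family $z^0$. Along the added loop, define
$$\chi=-\tfrac12\mu\,\partial g,\qquad R(\varphi)=\sum_{l\text{ odd},\ |l|\le J}e^{il(\varphi-\pi/4)} .$$
Choose the sign of $a_0$ so that $\chi=\bar\chi(1+O(a_0))\sin2\varphi$ with $\bar\chi>0$. Since $\operatorname{avg}(R^2\sin2\varphi)=J$, we have $\operatorname{avg}(\chi R^2)\ge c$.

For small $\rho>0$, shift the $u$-coordinates of the loops $\pm$ so that their residuals become $\pm\rho R$. Call this family $z^\rho$, and let $\Pi$ be the orthogonal projection onto $E=E(z^\rho)$. At each harmonic $0<|l|\le2J$, it projects onto the column space of $\hat z^\rho_l$. Hence it acts identically on the two coordinates. Set
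$$\omega=\bar\tau^2\rho^2,\qquad n=2\lceil1/\rho\rceil,\qquad \mathcal G=\Pi+\omega^2(I-\Pi).$$

The *core* data set has one client for each $j$ and each of $n$ equispaced phases. All its labels equal $y$, and its Gram matrix is $(n/102)\mathcal G$. The diagonal entries lie in $[1/102,1]$ and depend only on $j$. Within a system of $N$ clients, the core contributes to (1) the update
$$z\leftarrow z+s\,\mathcal GP(z),\qquad s=\frac{\bar\tau n}{102N}. \tag{4}$$
In the next two statements, $\rho$ and $s$ are below small constants, and the estimates are uniform in them.

**Lemma 3** (rotating wave). *There are a speed $\Omega\asymp\omega$ and a trigonometric polynomial $z^*=x^*+\delta^*$ of degree less than $n/2$, with $x^*\in E$ and $\delta^*\perp E$, such that*
$$z^*(\cdot+s\Omega)-z^*=s\,\mathcal G\,\mathsf TP(z^*).$$
*Here $\mathsf T$ truncates to degree less than $n/2$. In the $C^3$ norm,*
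$$x^*=z^\rho+O(\rho^2),\qquad \delta^*=O(\rho\omega),\qquad (I-\mathsf T)P(z^*)=O(\omega^{40}).$$
*Moreover, $\Omega|\partial x^*|^2=2\omega\operatorname{avg}(\chi R^2)(1+O(\rho))$.*

Let $z^*(\vartheta)$ denote $z^*(\cdot+\vartheta)$ sampled at the $n$ phases, and let $\mathcal O=\{z^*(\vartheta):\vartheta\in\mathbb R\}$.

**Proposition 1** (trapping). *Let $\omega^{20}\le d\le\omega^{10}$. Start (4) within distance $d$ of $\mathcal O$, and add arbitrary errors of norm at most $s\omega^{30}$ per round. Then the iterates stay within $d/\omega^2$ of $\mathcal O$ forever.*

*Proof Sketch.* We split a perturbation into a phase shift, a fast part in $E$ and a slow part orthogonal to $E$. A corrected quadratic function cancels the leading interaction between the phase and the slow part. By Lemma 2, this function decreases over each revolution, as in the classical method of averaging. The full proof is in Appendix A.2. □

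**Initialization Strategy:** For Step 4, we fix $\rho$ and add two groups of clients with large labels of opposite signs. They fit their own data quickly, and in doing so they carry the core to $\mathcal O$.

**Lemma 4.** *There is a constant $N$ such that, for each $r\ge2$ and $\eta\le\eta_0$, there are labels, a matrix $G$ with $\max_iG_{ii}=1$ and $\lambda_{\min}(G)\ge c\bar\tau^4$, and numbers $T_0,d_0>0$ with the following property. Run (1) with additive errors $\Delta_t$ satisfying $\|Z_0\|_F+\sum_t\|\Delta_t\|_F\le d_0$. Then $Z_t$ is uniformly bounded, $\mathrm{Err}\ge c$ for all $t$, and $\mathrm{Err}\le3/4$ for $t\ge T_0$.*

We can now state the main result.

**Theorem 2.** *Let the network satisfy Assumptions 1–3. There are constants $\eta_0,c,C,N$ such that the following holds for every $r\ge2$ and $\bar\eta\in(0,\eta_0]$. There are a data set of $N$ samples in $\mathbb R^N$, one per client, with*
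$$\kappa\le C\max\{1,(\bar\eta r)^{-4}\},$$
*and a time $T_0$, for which FedAvg with $\eta\Lambda=\bar\eta$ stalls. Precisely, for all large $n_1$, with probability at least $0.99$ over the initialization,*
$$\Phi(\theta^t)\ge c\quad(0\le t\le n_1^{1/3}),\qquad \mathrm{Err}(\theta^t)\le1\quad(T_0\le t\le n_1^{1/3}).$$

**Remark 2.** The point $\theta^{T_0}$ is a regular start with $\mathrm{Err}\le1$, so the two theorems concern the same class of problems. By Theorem 1, switching to $r=1$ at that point, with the same step size, gives linear convergence.

**Remark 3.** The exponent $1/4$ reflects an energy balance. Client drift supplies a rotational force of order $\tau^2$, and hence power of order $\tau^4$. The weak directions dissipate power of order $1/\kappa$.

**Remark 4** (scope). Theorem 2 does not contradict Song et al., who use much smaller steps and choose $\zeta$ after seeing the data. Our head is fixed first, and the hard data set depends on it and on $(\bar\eta,r)$. The constants are large, and we make no claim about typical data. Theorem 1 uses full local gradients, and its required width depends on the data.

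**Corollary 1.** *For the networks of Theorem 2, consider all data sets with $\kappa\le\bar\kappa$ and all regular starts with $\mathrm{Err}\le1$. Take the worst-case number of rounds needed to reach $\mathrm{Err}\le\epsilon$ as $n_1\to\infty$, and minimize it over $\eta\Lambda\in(0,\eta_0]$. For $\bar\kappa\ge C$ and $\epsilon\le c$, the result is*
$$\Theta\big(\bar\kappa\log\tfrac1\epsilon\big)\ \text{ if }r=1,\qquad \Theta\big(\bar\kappa^{5/4}\log\tfrac1\epsilon\big)\ \text{ for every }r\ge2,$$
*with constants independent of $r$.*

## References

- Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.
- Z. Charles and K. Rush. Iterated vector fields and conservatism, with applications to federated learning. ALT, 2022. arXiv:2109.03973.
- Y. Deng and M. Mahdavi. Local SGD optimizes overparameterized neural networks in polynomial time. Preprint, 2021.
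- B. Huang, X. Li, Z. Song and X. Yang. FL-NTK: A neural tangent kernel-based framework for federated learning analysis. ICML, 2021.
- X. Li, K. Huang, W. Yang, S. Wang and Z. Zhang. On the convergence of FedAvg on non-IID data. ICLR, 2020.
- S. Maralappanavar et al. Linear convergence of decentralized FedAvg for PL objectives: The interpolation regime. TMLR, 2025.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- Q. Nguyen and M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.
- A. Nichol, J. Achiam and J. Schulman. On first-order meta-learning algorithms. Preprint, 2018.
- K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. COLT, 2024.
- T. Qin, S. R. Etesami and C. A. Uribe. Faster convergence of local SGD for over-parameterized models. Preprint, 2022.
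- B. Song, P. Khanduri, X. Zhang, J. Yi and M. Hong. FedAvg converges to zero training loss linearly for overparameterized multi-layer neural networks. ICML, 2023.

# Appendix

## A Proof of Main Results

### A.1 Proof of Lemmas

**Proof of Lemma 1.** Both entries of $\nabla h$ have fixed signs and moduli in $[c,C]$. By the mean value theorem, a local step therefore multiplies $e$ by a number in $[0,1-c\eta]$. The Jacobian of a step has norm at most $1+C\eta|e|$, so $z\mapsto z^i$ has derivative at most $\exp(C|e(z)|)$. This gives the Lipschitz bound if $\eta r\le1$. If $\eta r>1$, use $P=(z^r-z)/b$.

Near an arc, continue $h$ as a polynomial and put $g=\nabla h\cdot\nabla h$. A step multiplies $e$ by $1-\eta bg+O(\eta^2e)$. On a small complex neighborhood this factor has modulus at most $1-c\eta$. The iterates thus move by $O(|e|)$ in total, and $P=O(|e|)$.

For $\eta r\le1$, Taylor expansion gives
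$$P=-\nabla\big(\ell-\tfrac14\eta b(r-1)\nabla\ell\cdot\nabla\ell\big)+O(\bar\tau^2).$$
By Cauchy's estimates, $\mathrm d\varpi/\bar\tau^2$ is uniformly bounded and holomorphic on a smaller neighborhood. The same holds when $\bar\tau=1$. It therefore suffices to compute the first-order terms in $e$; the remainders are then uniform.

Put $q=1-\eta bg$ and $A_i=\sum_{l<i}q^l$. Then
$$e(z^i)=q^ie+O(e^2),\qquad \nabla h(z^i)=\nabla h-\tfrac12\eta b\,eA_i\nabla g+O(e^2).$$
Hence $m=\eta A_r/\bar\tau\asymp1$, and
$$\varpi=-\frac\eta{\bar\tau}\Big[(A_re+O(e^2))\,\mathrm de-\tfrac12\eta b\,e^2\sum_{i<r}q^iA_i\,\mathrm dg+O(e^3)\Big].$$
Differentiating, and using $\partial_gA_r=-\eta b\sum_{i<r}iq^{i-1}$, gives (3) with
$$\mu=\frac{\eta^2b}{\bar\tau^3}\sum_{i=1}^{r-1}\sum_{l=1}^{i}q^{i-1}(1-q^l).$$
Every summand is positive, and $1-q^l\asymp\min\{1,\eta l\}$. For $r\ge2$ the double sum has order $\eta(\bar\tau/\eta)^3$, so $\mu\asymp1$. The same upper bounds hold for complex $bg$ near its real range. This gives the Lipschitz bounds on $m$ and $\mu$. □

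**Proof of Lemma 2.** Finitely many generic loops from the two arcs give property 1. For property 2, conjugation lets us assume $k\ge1$. Write $\mathbf e_l=e^{il\varphi}$.

Call $S=(S_l)_{l\ne0,k}$ *admissible* for a loop if $\sum_lS_l\hat z_l\mathbf e_l$ becomes tangent to the arc after adding suitable terms at harmonics $0$ and $k$. We claim that if $S$ is admissible for all loops, then $S_l=\lambda lI$ for some $\lambda\in\mathbb C$.

*The admissibility condition.* In the coordinates $(u,v)$, write $S_l=\begin{pmatrix}D_l&C_l\\B_l&A_l\end{pmatrix}$. Regard $A,B,C,D$ as Fourier multipliers that vanish at $0$ and $k$. A translation and a rescaling of $u$ turn $\Gamma_1$ into $u=v^2$, and only rescale $B$ and $C$. For $v=v_0+p$ with $p$ of mean zero, admissibility means
$$Cp+D(2v_0p+p^2)-2(v_0+p)\big(Ap+B(2v_0p+p^2)\big)\in\mathcal N(p),$$
where $\mathcal N(p)=\operatorname{span}\{1,\mathbf e_k,p,p\mathbf e_k\}$.

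These five functions are thus linearly dependent. Dependence is a polynomial condition on $(v_0,p)$, and it holds on a real open set. So it holds for all complex $(v_0,p)$. The four generators of $\mathcal N(p)$ are independent unless $p$ is a multiple of $\mathbf e_{\pm k}$. For all other $p$, setting $v_0=0$ and rescaling $p$ separates the homogeneous parts:
$$pB(p^2)\in\mathcal N(p),\qquad D(p^2)-2pAp\in\mathcal N(p). \tag{5}$$

*Off-diagonal entries.* Choose a generic $p$. Then all its allowed coefficients, and all coefficients of $p^2$, are nonzero. As a Laurent polynomial, $p$ has two nonzero roots with different $k$-th powers. The first relation in (5) reads
$$p\,\big(B(p^2)-c_3-c_4\mathbf e_k\big)=c_1+c_2\mathbf e_k .$$
Evaluating at the two roots gives $c_1=c_2=0$. Since $B(p^2)$ has no harmonic $0$ or $k$, it vanishes, so $B=0$. The same argument on $\Gamma_2$ gives $C=0$.

*Diagonal entries.* Take distinct $l,l'\in[-J,J]$ with $l,l',l+l'\notin\{0,k\}$, and let $p=\mathbf e_l+\mathbf e_{l'}$. The harmonic $l+l'$ does not occur in $\mathcal N(p)$. So (5) and its analogue on $\Gamma_2$ give
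$$D_{l+l'}=A_l+A_{l'},\qquad A_{l+l'}=D_l+D_{l'}. \tag{6}$$
Apply (6) to the negatives of the pairs $(1,2),(1,3),(1,4),(2,3),(1,5),(2,4)$. Taking sums and differences yields $A_{-1}=D_{-1}$ and $A_{-2}=D_{-2}=2A_{-1}$. By induction, $A_l=D_l=\lambda l$ for $-J\le l<0$.

The multiplier $\lambda lI$ is admissible, since $\partial z$ is tangent. Subtract it. Pairing $0<l<J$ with $-J$, and then $J$ with $-1$ or $-2$, gives $A_l=D_l=0$ for $|l|\le J$.

For generic $p$ we now have $D(p^2)=c_1+c_2\mathbf e_k+c_3p+c_4p\mathbf e_k$. Harmonic $-J$ gives $c_3=0$. The function $p\mathbf e_k$ has $2J$ nonzero harmonics above $-J$ and different from $k$, while $D(p^2)-c_1$ has at most $J+1$. Hence $c_4=0$ and $D=0$. Symmetrically, $A=0$. This proves the claim.

*A finite family.* For $k>4J$, the terms produced by harmonic $k$ lie above $3J$ and separate from all others. So admissibility is the same condition for all such $k$. Only finitely many $k$ remain, and for each of them admissibility defines subspaces of a finite-dimensional space. Finitely many loops therefore suffice for the claim.

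Finally, subtract the resulting multiple of $\partial z$ from $\xi$. Each $\xi_j=(\xi_u,\xi_v)$ then has only the harmonics $0$ and $k$, and on $\Gamma_1$ it satisfies $\xi_u=2v\xi_v$. Since $v$ is real and nonconstant, comparing the lowest and highest harmonics forces $\xi_j=0$. The same applies on $\Gamma_2$. □

**A parity identity.** Write $E^0=E(z^0)$. By property 1, the projections onto $E$ and $E^0$ differ by $O(\rho)$. The diagonal entries $b$ also differ by $O(\rho)$ from their limits as $\rho\to0$, and these limits agree for $j=\pm$. We evaluate $m$, $\chi$ and $H_0=m\nabla h\nabla h^\top$ along $z^0$ with the limiting values. For a perturbation $\xi$, put
$$p_\xi=\tfrac12\nabla h(z^0_+)\cdot(\xi_+-\xi_-).$$
If $w\in E^0$, then $w_+-w_-$ is constant, so $p_w$ has period $\pi$. Both $mR$ and $\chi R$ change sign under a shift by $\pi$. Therefore
$$\operatorname{avg}(mR\,p_w)=\operatorname{avg}(\chi R\,p_w)=0\qquad(w\in E^0). \tag{7}$$
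This also holds on the grid, because $n$ is even.

**Proof of Lemma 3.** Let $\mathcal W$ be the orthogonal complement of $\partial z^\rho$ in $E$. By Lemma 2, the compression $\mathsf A$ of $H_0$ to $\mathcal W$ satisfies $\mathsf A\succeq cI$.

Let $\mathcal Df=(f(\cdot+s\Omega)-f)/s$. For $\Omega\asymp\omega$ we have $ns\Omega=O(\rho)$. So on harmonics $0<|l|<n/2$, the symbol of $\mathcal D$ has modulus at least $c|l|\Omega$.

We use the norms
$$\|f\|_\alpha^2=\sum_l(1+l^2)e^{2\alpha|l|}|\hat f_l|^2,$$
which are equivalent to the $H^1$ norms on the lines $\operatorname{Im}\varphi=\pm\alpha$. Fix $\alpha_0>0$ so small that $z^0$ maps the strip of this width well inside the neighborhood of Lemma 1. Let $\tau_0$ be a small constant. Set $\alpha_1=\alpha_0+\log(1/\bar\tau)/(100J)$ if $\bar\tau\le\tau_0$, and $\alpha_1=\alpha_0$ otherwise.

Put $\Omega_*=2\omega\operatorname{avg}(\chi R^2)/|\partial z^0|^2$. Consider the compact convex set of triples $(w,\delta,\Omega)$ in which $w\in\mathcal W$, $\delta\perp E$ has degree less than $n/2$, and
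$$|w|\le\rho^{3/2},\qquad \|\delta\|_{\alpha_0}\le\sqrt\rho\,\omega,\qquad \|\delta\|_{\alpha_1}\le\rho,\qquad \Omega\in[\Omega_*/2,2\Omega_*].$$
With $x=z^\rho+w$ and $z=x+\delta$, define
$$\begin{aligned}
w'&=w+\mathsf A^{-1}\Pi_{\mathcal W}\big(P(z)-\mathcal Dx\big),\\
\delta'&=\omega^2\mathcal D^{-1}(I-\Pi)\mathsf TP(z),\\
\Omega'&=\Omega+\langle\partial x,P(z)-\mathcal Dx\rangle/|\partial z^0|^2 .
\end{aligned}$$
We check that this continuous map preserves the set.

*The component $w'$.* By (3) and (7), $\Pi P(z^\rho)=O(\rho^2)$. Also $P(z)=P(z^\rho)-H_0w+O(\rho^{5/2})$ and $\mathcal Dx=O(\omega)$. Thus $w'=O(\rho^2)$.

*The component $\delta'$.* Since $P(z^0)=0$, we have $\|P(z)\|_{\alpha_0}=O(\rho)$. Hence $\|\delta'\|_{\alpha_0}=O(\rho\omega)$.

If $\bar\tau\le\tau_0$, then $\|z\|_{\alpha_1}\le C\bar\tau^{-1/50}$. The continued field $\nabla\ell$ is cubic and acts for total time at most $\bar\tau$. So the local iterates move by at most one and have bounded Jacobians. For either value of $\alpha_1$, we obtain
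$$\|P(z)\|_{\alpha_1}\le C/\bar\tau. \tag{8}$$
Therefore $\|\delta'\|_{\alpha_1}\le C\omega/\bar\tau\le C\rho^2$.

*The component $\Omega'$.* The form $\varpi$ vanishes on the arcs. Apply Stokes' theorem between each curve $z_j$ and its projection to $\{e=0\}$ at fixed $g$. By (3),
$$\langle\partial z,P(z)\rangle=-\tfrac12\bar\tau^2\sum_j\operatorname{avg}(\mu\,e_j^2\,\partial g_j)+O(\bar\tau^2\rho^3)=2\omega\operatorname{avg}(\chi R^2)+O(\sqrt\rho\,\omega).$$
Further, $\langle\partial\delta,P(z)\rangle=O(\rho\omega)$ and $\langle\partial x,\mathcal Dx\rangle=\Omega|\partial z^0|^2(1+O(\rho))$. Hence $\Omega'=\Omega_*(1+O(\sqrt\rho))$.

Brouwer's theorem gives a fixed point. There, $\Pi P(z)-\mathcal Dx$ is orthogonal to $\mathcal W$ and to $\partial x$, which together span $E$. It therefore vanishes, and the wave equation follows.

The fixed point obeys the improved bounds $w=O(\rho^2)$ and $\|\delta\|_{\alpha_0}=O(\rho\omega)$. Repeating the Stokes computation with these gives the stated formula for $\Omega$. Finally, (8) bounds the truncation error in $C^3$ by $Cn^4e^{-\alpha_1n/2}/\bar\tau$. Since $n\ge2/\rho$, this is $O(\omega^{40})$ for either value of $\alpha_1$. □

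### A.2 Proof of Proposition 1

All inner products are now taken on the grid. Write
$$z=z^*(\vartheta)+\xi,\qquad \xi=w+\delta,\qquad w\in E,\quad\delta\perp E.$$
The implicit function theorem lets us choose $\vartheta$ so that $w\perp\partial x^*(\vartheta)$. We prove by induction that $|\xi|\le Cd/\omega$. Under this bound, terms quadratic in $\xi$ have size $O(\sqrt n|\xi|^2)$. These terms, the truncation error and the added errors together contribute $O(sd_1)$ per round, where $d_1=\omega^6d$.

Let $P^*=P(z^*(\vartheta))$ and $H=-DP(z^*(\vartheta))=H_0+O(\rho)$, with $H_0$ rotated by $\vartheta$. By Lemma 3, $P^*=O(\rho)$ and $\Pi P^*=O(\omega)$, with two derivatives in $\vartheta$. The symbol of $\partial\mathcal D^{-1}$ is $1/\Omega+O(s|l|)$, so
$$\partial\delta^*=(\omega^2/\Omega)P^*+O(\omega^2). \tag{9}$$

**(1) One round.** Write the next phase as $\vartheta+s\Omega+s\psi$. Then
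$$\xi^+=\xi-s\mathcal GH\xi-s\psi\,\partial z^*(\vartheta+s\Omega)+O(sd_1).$$
The orthogonality condition at the new phase gives
$$\psi|\partial x^*|^2=-\langle H\xi,\partial z^*\rangle+O(\omega|\xi|+d_1).$$
Put $\mathcal A=\sum_j\operatorname{avg}\mathrm d\varpi(\xi_j,\partial z^*_j)$. Since $H\partial z^*=-\partial P^*$, we have $-\langle H\xi,\partial z^*\rangle=\langle\partial P^*,\xi\rangle+\mathcal A$. Thus
$$\psi|\partial x^*|^2=\langle\partial P^*,\delta\rangle+\mathcal A+O(\omega|\xi|+d_1). \tag{10}$$

Let $f=\langle P^*,\delta\rangle$. From (3) and (7),
$$\mathcal A=4\bar\tau^2\rho\operatorname{avg}(\chi Rp_\xi)+O(\omega|\xi|),\qquad f=-2\rho\operatorname{avg}(mRp_\xi)+O(\rho^2|\xi|). \tag{11}$$
In particular, $\psi=O(\rho|\xi|+d_1)$. Projecting the formula for $\xi^+$ and using (9) gives
$$\begin{aligned}
w^+-w&=-s\Pi H\xi+O(s\rho|\xi|+sd_1),\\
\delta^+-\delta&=-s\omega^2(I-\Pi)H\xi-s(\omega^2/\Omega)\psi P^*+O(s\omega^2\rho|\xi|+sd_1).
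\end{aligned} \tag{12}$$

Let $\Gamma=|\partial x^*|^2-(\omega/\Omega)^2|\mathsf TP(z^*)|^2$. This number does not depend on $\vartheta$, and it equals $|\partial x^*|^2+O(\rho^2)$. By (10) and (12),
$$\begin{aligned}
f^+-f&=s\Omega\langle\partial P^*,\delta\rangle-s(\omega^2/\Omega)\psi|P^*|^2+O(s\omega^2|\xi|+sd_1)\\
&=s\Omega(\Gamma\psi-\mathcal A)+O(s\omega^2|\xi|+sd_1).
\end{aligned} \tag{13}$$

**(2) A Lyapunov function.** Define
$$V=|\delta|^2+\omega^2|w|^2+\frac{\omega^2}{\Omega^2\Gamma}f^2 .$$
It satisfies $\omega^2|\xi|^2\le V\le2|\xi|^2$. By (12) and (13), the two terms $\mp2s(\omega^2/\Omega)\psi f$ in $V^+-V$ cancel. What remains is
$$V^+-V\le-2s\omega^2\Big(\langle\xi,H\xi\rangle+\frac{f\mathcal A}{\Omega\Gamma}-s|H\xi|^2\Big)+Cs\omega^2\rho|\xi|^2+s\omega^4d^2 .$$
Introduce the quadratic forms
$$\mathcal H_\vartheta(\xi)=\langle\xi,H_0\xi\rangle,\qquad \mathcal B_\vartheta(\xi)=\frac{4\operatorname{avg}(mRp_\xi)\operatorname{avg}(\chi Rp_\xi)}{\operatorname{avg}(\chi R^2)},$$
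where the denominator is averaged over the whole circle. Using (11), the formula for $\Omega$, and the smallness of $s$, we get
$$V^+-V\le-2s\omega^2\big(\tfrac78\mathcal H_\vartheta-\mathcal B_\vartheta\big)(\xi)+Cs\omega^2\rho|\xi|^2+s\omega^4d^2. \tag{14}$$

Lemma 2 and (7) give, respectively,
$$|w|^2\le C\big(\mathcal H_\vartheta(\xi)+|\delta|^2\big),\qquad |\mathcal B_\vartheta(\xi)|\le C|\delta|^2+C\rho|\xi|^2. \tag{15}$$
Hence $V^+\le(1+Cs\omega^2)V+s\omega^4d^2$. A *revolution* consists of $\lceil2\pi/(s\Omega)\rceil$ rounds. Within one revolution, $V$ grows at most by a factor $1+C\omega$, plus $C\omega^3d^2$.

**(3) Positivity on average.** Put
$$Q_\vartheta(\delta)=\tfrac34\min_{w\in E^0}\mathcal H_\vartheta(w+\delta)-\mathcal B_\vartheta(\delta).$$
We claim that
$$\operatorname{avg}_\vartheta Q_\vartheta(\delta)\ge c|\delta|^2\qquad(\delta\perp E^0), \tag{16}$$
with $c$ independent of $n$.

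The averaged form is invariant under cyclic shifts of the grid. It therefore suffices to check its Hermitian extension on a single harmonic $\delta=\delta_k\mathbf e_k$, with $0<|k|\le n/2$. Let $\xi=w+\delta$ with $w$ the minimizer. By (7), $\mathcal B_\vartheta(\delta)=\mathcal B_\vartheta(\xi)$.

Along the loops $\pm$, the gradient $\nabla h$ has harmonics $0,\pm2$. So $p_\xi$ has at most six harmonics. The Fourier coefficients of $R$ and $R\sin2\varphi$ have modulus at most one. Writing $m=\bar m(1+O(a_0))$, we obtain
$$|\mathcal B_\vartheta(\xi)|\le\big(\tfrac{24}J+O(a_0)\big)\bar m|p_\xi|^2,\qquad \mathcal H_\vartheta(\xi)\ge(2-O(a_0))\,\bar m|p_\xi|^2 .$$
Since $J=25$ and $a_0$ is small, $|\mathcal B_\vartheta(\xi)|\le\frac12\mathcal H_\vartheta(\xi)$. Thus $Q_\vartheta(\delta)\ge\frac14\mathcal H_\vartheta(\xi)\ge c|\nabla h\cdot\xi|^2$.

The harmonics of $\nabla h\cdot\xi$ lie in an interval of length less than $n$, so its grid norm equals its $L^2$ norm. By Lemma 2, this norm is at least $c_k|\delta_k|$ with $c_k>0$. For $|k|>4J$, the contributions of $w$ and $\delta$ are orthogonal, so $c_k$ does not depend on $k$. This proves (16).

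**(4) One revolution.** During a revolution, the phases differ from an arithmetic progression of step $s\Omega$ by $O(\omega^8)$. By (12), $\delta$ varies by at most $C\rho^2\operatorname{avg}_t|\xi_t|+Cd_1/\omega$. The form $Q_\vartheta$ is uniformly Lipschitz in $\vartheta$, because the minimization defining it is uniformly nondegenerate modulo $\partial z^0$.

We can therefore freeze $\delta$ and compare the sum of $Q_{\vartheta_t}$ with the average (16). The replacement of $E$ by $E^0$ costs $O(\rho|\xi_t|^2)$ per term. This gives
$$\sum_t\big(\tfrac34\mathcal H_{\vartheta_t}-\mathcal B_{\vartheta_t}\big)(\xi_t)\ge\sum_t\big(c|\delta_t|^2-C\rho|\xi_t|^2-C\omega^4d^2\big).$$
The remaining $\frac18\mathcal H$ in (14) controls $w$ through (15). For small $\rho$, we conclude that
$$V_{\rm end}\le V_{\rm start}-cs\omega^2\sum_tV_t+C\omega^3d^2 .$$

Initially $V\le C_1d^2$ for a constant $C_1\ge1$. Suppose this holds at the start of a revolution. If $V_t\ge C_1d^2/2$ throughout, the last inequality gives $V_{\rm end}\le V_{\rm start}$. Otherwise, the growth bound of part (2) gives $V_{\rm end}\le C_1d^2$. Hence $V\le2C_1d^2$ at all times, and $|\xi|\le Cd/\omega\le d/\omega^2$. □

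### A.3 Initialization Strategy

**Proof of Lemma 4.** Add two groups of $N_1\ge Mn$ clients, with labels $\pm\bar y$. Then $N=Mn+2N_1$. Each group has Gram block $\frac12(I+\mathbf 1\mathbf 1^\top)$, and the two groups are orthogonal. The Gram entry between core sample $i$ and a sample of group $\pm$ is
$$\frac{N_1+1}{2N_1}\cdot\frac{\beta_i^\pm}{\bar y}.$$
We choose $N_1$, then $\beta^\pm$, then a time $T_1$, then $\bar y$, and finally $d_0$.

**(1) The limit $\bar y\to\infty$.** The head is affine on the two quadrants $\{\pm u\ge C,\ \mp v\ge C\}$. Its gradients $\mathbf g_\pm$ there are proportional to $(\zeta,-a\gamma)$ and $(\zeta\gamma,-a)$, which are linearly independent.

From $Z_0=0$, the first local step takes group $\pm$ to $\pm\eta\bar y\nabla h(0)$, inside its quadrant. Later local steps move outward along $\pm\mathbf g_\pm$. The core perturbs these groups by $O(1/\bar y)$ per round.

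Consequently, on any fixed time interval, the rows of group $\pm$ divided by $\bar y$ converge to a trajectory $\bar z_t^\pm$. After the first round, its residual is multiplied in each round by
$$1-\frac{N_1+1}{2N}\big(1-(1-\eta|\mathbf g_\pm|^2)^r\big)\in[\tfrac12,1-c\bar\tau].$$
Thus $|\bar z_\infty^\pm-\bar z_t^\pm|\le C(1-c\bar\tau)^t$, uniformly in $N_1$. Also $\bar z_\infty^\pm=\pm\mathbf g_\pm/|\mathbf g_\pm|^2+O(\eta_0)$, so the two limits form a well-conditioned basis of $\mathbb R^2$. In the same limit, the core obeys
$$z_{t+1}=z_t+s\mathcal GP(z_t)+\sum_\pm\beta^\pm\otimes(\bar z_{t+1}^\pm-\bar z_t^\pm),\qquad z_0=0. \tag{17}$$

**(2) Choice of $\beta^\pm$.** Let $z_t^\circ$ solve (4) from $z^*(0)$. By Proposition 1, it stays within $\omega^{18}$ of $\mathcal O$. For sequences $\xi$ with norm $\sup_t(1-c\bar\tau)^{-t}|\xi_t|$, put
$$I_t(\xi)=s\sum_{t'\ge t}\mathcal G\big(P(z_{t'}^\circ+\xi_{t'})-P(z_{t'}^\circ)\big).$$
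Determine $\beta^\pm(\xi)$ from $\sum_\pm\beta^\pm\otimes\bar z_\infty^\pm=z_0^\circ-I_0(\xi)$, and consider the map
$$\xi_t\longmapsto-I_t(\xi)-\sum_\pm\beta^\pm(\xi)\otimes(\bar z_\infty^\pm-\bar z_t^\pm).$$
The image of zero has norm at most a constant $C_2$. By Lemma 1, on the ball of radius $2C_2$ the map has Lipschitz constant $O(s/\bar\tau)=O(1/N_1)$. For a large constant $N_1$, it is a contraction of this ball.

Its fixed point has $\xi_0=-z_0^\circ$, and $z_t=z_t^\circ+\xi_t$ solves (17). So the solution of (17) is eventually within $2\omega^{18}$ of $\mathcal O$.

**(3) Persistence.** In this part, the $O(\cdot)$ constants may depend on $\eta$ and $r$, but not on $T_1$ or $\bar y$. For large $\bar y$, we have $\lambda_{\min}(G)\ge n\omega^2/204$.

Take $T_1$ large, then $\bar y$ large, then $d_0$ small. By continuity, the core is within $\omega^{10}$ of $\mathcal O$ at time $T_1$. The residual vector $\bar e$ of the added clients has norm at least one until then, and $|\bar e_{T_1}|/\bar y$ is as small as we wish. Three estimates now propagate together by induction.

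- While the added clients stay in their quadrants, $\bar e$ follows a strict linear contraction with forcing $O(1/\bar y+d_0)$.
- They perturb the core by $O(|\bar e_t|/\bar y)$ per round. Together with $\Delta_t$, this is at most $s\omega^{30}$. So Proposition 1 keeps the core within $\omega^8$ of $\mathcal O$.
- Up to an error $d_0$, the difference $Z_t-Z_{T_1}$ is $G$ times the accumulated forces. For group $\pm$, these forces are parallel to $\mathbf g_\pm$. Since $G^{-1}$ is bounded, the displacement of this group orthogonal to $\mathbf g_\pm$ is $O(\|Z_t-Z_{T_1}\|_F/\bar y+d_0)$. Its parallel displacement is controlled by its residuals. Hence $\|Z_t-Z_{T_1}\|_F=O(1+|\bar e_{T_1}|)$.

At time $T_1$, the added clients are at distance at least $c\eta\bar y$ from the boundaries of their quadrants. By the last estimate, they and their local iterates stay inside. This closes the induction.

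Near $\mathcal O$, the core residuals are $\pm\rho R+O(\rho^2)$ on the loops $\pm$, and $O(\rho^2)$ elsewhere. Their Euclidean norm has order $\rho\sqrt n\asymp\sqrt\rho$, uniformly in $\eta$ and $r$. It thus lies in $[c,1/2]$. Finally, $|\bar e_t|\le1/4$ after some time $T_0$. □

### A.4 Proof of Theorems 1 and 2

**Proof of Theorem 1.** Multiply all parameters by $\sqrt{n_1}$, so that the step size becomes $\eta$. Write $\Psi=F_1/\sqrt{n_1}$ and $U=\sqrt{n_1}W_2$, so that $Z=\Psi U$.

Work on a ball of fixed radius around the start. Each derivative with respect to a layer other than the second carries a factor $n_1^{-1/2}$. By regularity, the output map therefore differs by $o(1)$ in $C^3$ from $U\mapsto h(\Psi^0U)$, and $\Psi=\Psi^0+o(1)$.

The first three derivatives of $h$ are bounded. Its Jacobian has smallest singular value at least $\gamma^{L-2}\prod_{l\ge3}\sigma_{\min}(W_l)$, as in Nguyen and Mondelli (2020). The rows of $\Psi$ belonging to client $k$ form a matrix of squared operator norm at most $2N_k\Lambda$. Wherever that client's residual has norm at most $4R_0$, it follows that
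$$|\nabla\Phi_k|\le C\sqrt{\Lambda\Phi_k},\qquad \|\nabla^2\Phi_k\|\le C\Lambda,\qquad \|\nabla^3\Phi_k\|\le C\Lambda^{3/2}\sqrt{N_k}. \tag{18}$$
The product of the first and third bounds is at most $C\Lambda^2$. For small $\tau$, the residual norm at most doubles along a local run, and along the segment between two server iterates.

Define
$$\tilde\Phi=\Phi-\frac{\eta(r-1)}4\sum_k\frac{N_k}N|\nabla\Phi_k|^2 .$$
By (18), $\Phi/2\le\tilde\Phi\le\Phi$ and $\|\nabla^2\tilde\Phi\|\le C\Lambda$. The gradient at local step $i$ equals
$$\nabla\Phi_k-i\eta\nabla^2\Phi_k\nabla\Phi_k+O(\tau^2\sqrt{\Lambda\Phi_k}).$$
So the server's displacement $D$ satisfies
$$D=-\eta r\nabla\tilde\Phi+D',\qquad |D'|\le C\eta r\tau^2\sqrt{\Lambda\Phi}. \tag{19}$$
If $r=1$, then $D'=0$.

We bound $|D|$ from below directly. Let $B^i$ stack the per-sample gradients with respect to $z$ at local step $i$. Then $\|B^0\|_F\ge c\,\mathrm{Err}$ and $\|B^i-B^0\|_F\le C\tau\,\mathrm{Err}$. The $U$-block of $D$ equals
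$$-\frac\eta N(\Psi^0)^\top\sum_{i<r}B^i+o(1)\,\eta r\,\mathrm{Err}.$$
Therefore
$$|D|\ge c\,\frac{\eta r}N\sqrt{\lambda_{\min}(G)}\;\mathrm{Err}\ge c\,\eta r\sqrt{\Lambda\Phi/\kappa}. \tag{20}$$

If $\tau^2\sqrt\kappa$ is small, or if $r=1$, then (19) and (20) give $|D'|\le|D|/4$. Hence
$$\tilde\Phi^+\le\tilde\Phi-\frac{3|D|^2}{4\eta r}+C\Lambda|D|^2\le\tilde\Phi-\frac{|D|^2}{2\eta r}\le(1-c\tau/\kappa)\tilde\Phi .$$
This keeps $\mathrm{Err}\le\sqrt2R_0$. In round $t$, all local and server displacements are at most $C\eta r\sqrt{\Lambda\Phi(\theta^t)}$. These bounds sum to at most $C\kappa\sqrt{\Phi(\theta^0)/\Lambda}$, which is bounded independently of $n_1$. Choosing a ball larger than this closes the induction. □

**Proof of Theorem 2.** Apply Lemma 4 with step size $\bar\eta$, and call its matrix $\bar G$.

We first realize a multiple of $\bar G$ by inputs. If $XX^\top/d_{\rm in}=\lambda^2\Sigma$, let $G_\lambda(\Sigma)$ be the feature Gram matrix divided by $(\lambda\sigma'(0))^2$. As $\lambda\to0$, we have $G_\lambda(\Sigma)\to\Sigma$ uniformly on a small closed ball of positive definite matrices around $\bar G$. By Brouwer's theorem, the map $\Sigma\mapsto\bar G+\Sigma-G_\lambda(\Sigma)$ has a fixed point in that ball.

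So, for every small $\lambda$, there are inputs in $\mathbb R^N$ with $G=(\lambda\sigma'(0))^2\bar G$. This scaling changes neither $\kappa$ nor the dynamics (1) at fixed $\eta\Lambda$. Fix $\lambda$ so small that $\|Z^0\|_F\le d_0/2$ with probability at least $0.995$.

From here on, constants may depend on the data, $\eta$ and $r$. With probability tending to one,
$$\|F_1F_1^\top/n_1-G\|\le n_1^{-2/5},\qquad \|W_2\|_F\le C$$
at initialization. While $Z$, $W_2$, $F_1/\sqrt{n_1}$ and the head are bounded, a local step changes $W_2$ by $O(n_1^{-1/2})$. It changes every other layer by $O(n_1^{-1})$. Over $n_1^{1/3}$ rounds, these changes total $O(n_1^{-1/6})$ and $O(n_1^{-2/3})$.

Each round therefore changes $Z$ as in (1), up to an error $O(n_1^{-2/5})$. The errors sum to $O(n_1^{-1/15})\le d_0/2$. Lemma 4 keeps $Z$ bounded, which closes the induction. Since the head changes by $o(1)$, the lemma also gives both bounds of the theorem. □

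**Proof of Corollary 1.** Theorem 1 gives both upper bounds.

For the lower bounds, take two one-sample clients with $G\propto\operatorname{diag}(1,2/\bar\kappa)$, labels $(0,1)$ and $W_2^0=0$. This data set has $\kappa=\bar\kappa$. By (1), a round removes at most a fraction $C\tau/\bar\kappa$ of the second residual. For bounded $\tau$, at least $c(\bar\kappa/\tau)\log(1/\epsilon)$ rounds are therefore needed.

This settles $r=1$. It also settles $r\ge2$ when $\tau\le C\bar\kappa^{-1/4}$. For larger $\tau$, Theorem 2 supplies a data set with $\kappa\le\bar\kappa$ and a regular start $\theta^{T_0}$ from which the number of rounds tends to infinity with $n_1$. □
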